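\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{Strategy-Proof Location of a New Facility in Proper Metric Spaces:\\
Constant Ratio for Each Finite $L_p$ Cost with $p>1$\\
and Subpolynomial Ratio for the Maximum Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adding one facility to a set of prelocated facilities in a metric space. Each of $n$ agents reports a private location, and her cost is her distance to the closest facility. The new facility may be built at any point. The only assumption on the space is that it is proper, meaning that closed balls are compact. This covers all finite metric spaces, finite networks and finite-dimensional normed spaces, and our upper bounds do not depend on the space.

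For every $1<p<\infty$, we give a randomized mechanism that is strategy-proof in expectation and approximates the $L_p$ norm of the costs within a factor that depends only on $p$. For the maximum cost, and for any other monotone symmetric norm, we obtain the ratio $2^{O(\sqrt{\log n})}$. Up to a factor of $2$, the same bounds hold for the classical two-facility game. The best ratios that we know of for that game in this generality were $O(n^{1-1/p})$ for the $L_p$ cost and $O(n)$ for the maximum cost.

The mechanism sometimes builds the facility beyond the agent it is meant to serve. We show that this cannot be avoided. On a star, a strategy-proof mechanism that stays in the subtree spanned by the reports and the prelocated facility has ratio at least $n^{1-1/p}/4$ for the $L_p$ cost and at least $n/4$ for the maximum cost.
\end{abstract}

\noindent\textbf{Keywords:} Facility location game, Prelocated facility, Metric space, Maximum cost, Randomized mechanism

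\section{Introduction}

A planner who builds a new school or clinic usually extends a system that already exists. The best site depends on where the users live, and users may misreport in order to draw the facility toward themselves. Approximate mechanism design without money \cite{PT} asks how close to the optimum the planner can come while making such misreports useless.

Qin, Fang and Liu \cite{QFL} study this question for one prelocated facility and one new facility, on a line or a circle. Their mechanism for the maximum cost has an unusual feature. When agents on the two sides of the prelocated facility compete, it may build the new facility \emph{beyond} the farthest agent. The overshoot acts as a price: an agent who wins the facility by exaggerating receives it at a place where she has no use for it.

Road networks and other realistic spaces are not one-dimensional. For the sum of the costs this makes little difference, since choosing an agent with probability proportional to her current cost works in every metric space \cite{LSWZ}. Objectives that give more weight to badly served agents are harder. Under the maximum cost, a single distant agent must be able to take the facility from a crowd of any size. A proportional rule reacts only when her distance is about $n$ times that of the others. A rule that reacts sooner, and builds where she asks, rewards exaggeration.

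We show that overshooting resolves this conflict without any assumption on dimension or shape. The result also applies to the two-facility game, where nothing is prelocated.

\subsection{Related Work}

For two facilities on a line, Procaccia and Tennenholtz \cite{PT} approximate the maximum cost within $2$ deterministically and within $5/3$ with randomization. Fotakis and Tzamos \cite{FT13} give a randomized $2$-approximation for any number of facilities on a line. These mechanisms rely on the order of the line. Beyond the line randomization is indispensable: no deterministic strategy-proof two-facility mechanism has a bounded ratio, even for three agents on a star \cite{FT14}.

In general metric spaces, the Proportional Mechanism of Lu et al.\ \cite{LSWZ} approximates the social cost of two facilities within $4$. Ma and Peng \cite{MP} improve this to $11/3$ in Ptolemaic spaces, and Aziz et al.\ \cite{AMS} obtain a constant for three facilities on a line. By comparing norms, the Proportional Mechanism has ratio at most $4n^{1-1/p}$ for the $L_p$ cost and $4n$ for the maximum cost. We know of no earlier bounds of smaller order that hold in all finite metric spaces. These objectives are better understood for a single facility with nothing prelocated; see \cite{AFPT,HI} for the maximum cost and \cite{FSY,CLW} for the $L_p$ cost.

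Chan and Wang \cite{CW} improve access to a prelocated facility on a line by adding a shortcut. The closest work is \cite{QFL}, whose model we extend. It gives deterministic $2$-approximations of the maximum cost on the line and the circle.

Several ingredients of our mechanism are borrowed. The overshoot comes from Mechanism~1 of \cite{QFL}, and is a form of money burning \cite{HR}. Letting an agent's chance of keeping the facility grow at most linearly with her distance comes from \cite{LSWZ}, as does placing the first of two facilities at a random agent. A single pass with a geometrically rising threshold is familiar from incremental clustering \cite{CCFM}. Turning an $L_p$ norm into a maximum by random scaling, and treating symmetric norms by subsampling, are techniques from streaming algorithms \cite{AKO,BBCKY}.

\subsection{Our Results}

We design one family of randomized mechanisms, strategy-proof in expectation, for adding one facility to any finite nonempty set of prelocated facilities in a proper metric space. Table~\ref{tab} lists the bounds. There $\varphi(n)$ is the norm of the all-ones vector, when the unit coordinate vectors have norm $1$. Logarithms are to base $2$.

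\begin{table}[h]
\centering
\caption{Approximation Ratios in Proper Metric Spaces}\label{tab}
\smallskip
\small
\begin{tabular}{lccc}
\toprule
Objective & Upper bound from \cite{LSWZ} & New upper bound & Lower bound for\\
 & (two facilities) & (both games) & restricted mechanisms\\
\midrule
$L_p$ cost, $1<p<\infty$ & $4n^{1-1/p}$ & $O\big(p^3\,64^p/(p-1)\big)$ & $n^{1-1/p}/4$\\[2pt]
Maximum cost & $4n$ & $O\big(2^{5\sqrt{\log n}}\big)$ & $n/4$\\[2pt]
Monotone symmetric norm & $4n/\varphi(n)$ & $O\big(2^{5\sqrt{\log n}}\big)$ & $n/(4\varphi(n))$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Remarks.} The upper bounds are Theorems~\ref{thm:lp}, \ref{thm:max} and~\ref{thm:two}. Their hidden constants are absolute but large, and the parameters of the mechanism depend on the objective. The last column is Theorem~\ref{thm:star}. It holds on a star, for mechanisms that never overshoot and for two-facility mechanisms that build only at reported locations, such as those of \cite{LSWZ,MP}. So no better choice of probabilities over the reports could give our bounds for the $L_p$ cost or the maximum cost. We do not prove a matching lower bound for unrestricted mechanisms.

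\section{Model}

Let $(X,d)$ be a proper metric space and let $F\subseteq X$ be a finite nonempty set of prelocated facilities. Both are public. Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in X$, and $\x=(x_1,\dots,x_n)$ is the profile. We call $r(x)=d(x,F)$ the \emph{height} of $x$. If the new facility is at $y\in X$, the cost and the \emph{gain} of an agent at $x$ are
\[
cost(x,y)=\min\{r(x),d(x,y)\},\qquad u(x,y)=r(x)-cost(x,y).
\]
Fix a point $o\in F$. Building at $o$ gives every agent gain $0$.

A randomized mechanism $f$ maps each profile to a distribution on $X$. It is \emph{strategy-proof} (in expectation) if for all $\x$, $i$ and $x_i'\in X$,
\[
\E_{Y\sim f(\x)}\,u(x_i,Y)\ \ge\ \E_{Y\sim f(x_i',\x_{-i})}\,u(x_i,Y).
\]

An objective is a norm $\|\cdot\|$ on $\mathbb R^n$ that is invariant under permutations of the coordinates and nondecreasing in each coordinate on $\mathbb R^n_{\ge0}$. We call such a norm \emph{monotone symmetric}. The $L_1$ norm gives the social cost and the $L_\infty$ norm gives the maximum cost. Write $C(\x,y)=\|(cost(x_i,y))_{i\in N}\|$. The mechanism is a \emph{$\gamma$-approximation} if
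\[
\E_{Y\sim f(\x)}\,C(\x,Y)\le\gamma\, C(\x,y^*)\qquad\text{for all }\x\in X^n\text{ and }y^*\in X.
\]

\noindent\textbf{Notations.} Let $\varphi(m)$ be the norm of a vector with $m$ ones and $n-m$ zeros, and scale the norm so that $\varphi(1)=1$. For $z\in\mathbb R^n_{\ge0}$ and a set $T$ of $m$ coordinates,
\begin{equation}\label{eq:avg}
\varphi(m)\cdot\frac1m\sum_{i\in T}z_i\le\|z\|.
\end{equation}
To see this, set the coordinates outside $T$ to zero and average over the permutations of $T$. In particular, $\varphi(m)$ is nondecreasing and $\varphi(m)/m$ is nonincreasing.

Since $|r(x)-r(y)|\le d(x,y)$, we have
\begin{equation}\label{eq:gain}
u(x,y)\le\min\{r(x),r(y)\},\qquad u(x,y)\le\max\{0,\,2r(x)-r(y)\}.
\end{equation}
The second inequality gives $u(x,y)\,r(y)\le r(x)^2$. It also shows that a facility of height at least $2r(x)$ is worthless at $x$.

For $x\in X$ and a \emph{reserve} $t\ge0$, define the \emph{proposal} $y_t(x)$ as follows.
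\begin{itemize}
\item If $r(x)\ge t$, then $y_t(x)=x$.
\item If $r(x)<t$ and some $y$ with $r(y)\ge t$ has $u(x,y)>0$, then $y_t(x)$ maximizes $u(x,y)\,r(y)$ subject to $r(y)\ge t$.
\item Otherwise $y_t(x)=o$.
\end{itemize}
The maximum exists because the points of positive gain lie in a compact ball. This is the only use of properness.\footnote{For each $x$, ties are broken so that $y_t(x)$ is Borel in $t$. This is possible by the measurable maximum theorem \cite[Theorem 18.19]{AB}, since a fixed continuous function is maximized over compact sets whose graph in $t$ is closed.} For example, in a normed space with $F=\{0\}$ and $t/2<r(x)<t$, one can take the point of height $t$ on the ray through $x$. In all cases, $y=y_t(x)$ satisfies
\begin{gather}
y=o\ \text{ or }\ r(y)\ge t,\qquad r(y)\le 2r(x),\qquad r(y)\le\max\{2t,r(x)\},\label{eq:prop}\\
u(x,y)\,r(y)\ge u(x,y')\,r(y')\quad\text{whenever $y'=o$ or $r(y')\ge t$.}\label{eq:best}
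\end{gather}

\section{Metric Space}

This section presents the mechanism and proves that it is strategy-proof. We then bound its ratio, first for the $L_p$ cost and then for the maximum cost and other norms.

\subsection{The Mechanism}

The agents arrive at random times. An agent whose height is large compared with her arrival time takes the facility over. She must build it above a reserve, which makes it worthless to anyone who had to exaggerate in order to take over. She is then protected by a much higher price.

Let $p\ge1$. A distribution on $(0,\infty)$ is \emph{$p$-regular} if its distribution function $\Psi$ is continuous and
\[
\Psi(cz)\ge c^p\,\Psi(z)\qquad\text{for all }z>0\text{ and }0\le c\le1 .
\]
The main example is $\Psi(z)=\min\{1,z^p\}$. Put
\[
\Gamma=96\,p\,8^p,\qquad S(z)=\frac12\min\Big\{1,\frac{\Gamma}{z}\Big\}+\frac12\min\Big\{1,\frac{\Gamma^2}{z}\Big\},\qquad S(0)=1 .
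\]
A \emph{multiplier} is a random variable $Q$ with $\Pr[Q\ge z]=S(z)$. Equivalently, $Q$ is $\Gamma/U$ or $\Gamma^2/U$ with equal probability, where $U$ is uniform on $(0,1)$. Thus $Q\ge\Gamma$, the function $zS(z)$ is nondecreasing, and
\begin{equation}\label{eq:S}
\min\{1,1/z\}\le S(z)\le\Gamma^2/z .
\end{equation}

\begin{mechanism}\label{mec:main}
The parameters are $p\ge1$ and a $p$-regular distribution $\Psi$. For each agent $i$, draw an arrival time $w_i\sim\Psi$ and a multiplier $Q_i$, all independently. Start with the price $A=0$ and the location $Y=o$, and process the agents in increasing order of $w_i$. If $r(x_i)\le Aw_i$, agent $i$ \emph{passes} and nothing changes. Otherwise she \emph{takes over}:
\begin{enumerate}
\item Let $t=2Aw_i$, $\ b=\max\{2t,r(x_i)\}$ and $y=y_t(x_i)$.
\item Using an independent coin, set $Y=y$ with probability $r(y)/b$, and set $Y=o$ otherwise.
\item Set $A=Q_i\,b/w_i$.
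\end{enumerate}
After the last arrival, build the facility at $Y$.
\end{mechanism}

The arrival times are almost surely distinct, and $r(y)/b\le1$ by \eqref{eq:prop}. An agent who takes over is called a \emph{holder}. The \emph{score} of agent $i$ is $\sigma_i=r(x_i)/w_i$, so she takes over exactly when her score exceeds the current price $A$. The \emph{level} of a holder is $\beta_i=b/w_i=\max\{4A,\sigma_i\}$, and she sets the price $Q_i\beta_i\ge\Gamma\beta_i$. We use the following immediate properties throughout.
\begin{itemize}
\item[(P1)] The price never decreases, and it is at least the score of every agent processed so far.
\item[(P2)] Every holder has $\sigma_i\le\beta_i\le4\sigma_i$, and the next holder has level at least $4\Gamma\beta_i$.
\end{itemize}

\subsection{Strategy-proofness}

For fixed arrival times, an agent can profit from a lie in only one way. She may be forced to take over a facility that she would rather leave in place, and she can avoid this by understating her height. That facility is worth only $O(1/\Gamma)$ times her height. The same lie hurts her if she arrives eight times earlier, and this is less likely by a factor of at most $8^p$. The value of $\Gamma$ makes the loss outweigh the profit.

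The difficult lies are the very large ones. By reporting a tiny height, an agent might block a competitor and clear the way for a later agent who lives close to her. The first lemma limits this, and it is the reason why the multiplier has two scales. It says that an agent of score $\sigma$ makes prices above $\Gamma\sigma$ fairly likely, even if she herself is blocked.

\begin{lemma}\label{lem:tail}
Fix the reports and the arrival times. Let agent $j$ have score $\sigma>0$, and let $\theta\ge\Gamma\sigma$. Condition on any history in which $j$, or an agent who arrives before $j$, is about to take over. Then the price just after $j$ is processed is at least $\theta$ with probability at least $\Gamma\sigma/(24\theta)$.
\end{lemma}

\begin{proof}
Let $\beta$ be the level of the agent who is about to take over. Let $\pi$ be the probability in question, and put $\pi_0=\Gamma\sigma/(4\theta)$. If this agent sets a price below $\sigma$, then she is not $j$, and another takeover occurs no later than the arrival of $j$.

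\textbf{Case 1} $\beta\ge\sigma/(2\Gamma)$. The price that she sets is at least $\theta$ with probability $S(\theta/\beta)\ge\frac12\min\{1,\Gamma^2\beta/\theta\}\ge\pi_0$. Hence $\pi\ge\pi_0$.

\textbf{Case 2} $\sigma/(8\Gamma^2)\le\beta<\sigma/(2\Gamma)$. With probability $1/4$ her multiplier is at most $2\Gamma$, and then her price is below $\sigma$. The next holder has level at least $4\Gamma\beta\ge\sigma/(2\Gamma)$ and falls under Case~1. Hence $\pi\ge\pi_0/4$.

\textbf{Case 3} $\beta<\sigma/(8\Gamma^2)$. Put $\varepsilon=\Gamma^2\beta/\sigma<1/8$. We prove $\pi\ge(\frac34+\varepsilon)\pi_0/4$ by backward induction on the order of arrival. By \eqref{eq:S}, her price is below $\sigma$ with probability at least $1-\varepsilon$. The next holder then falls under Case~1 or~2, or under Case~3 with a parameter $\varepsilon'\ge2\varepsilon$. In each event the conditional probability of success is at least $(\frac34+2\varepsilon)\pi_0/4$. Finally, $(1-\varepsilon)(\frac34+2\varepsilon)\ge\frac34+\varepsilon$.

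In all cases $\pi\ge3\pi_0/16\ge\Gamma\sigma/(24\theta)$.
\end{proof}

For the rest of this subsection, fix an agent $i$ and the reports of the others. Let $x$ be her true location, $r=r(x)$ and $w=w_i$. We assume $r>0$, since otherwise her cost is always zero. Let $\mathcal H$ consist of all the arrival times, together with the multipliers and coins of the agents who arrive before $i$. It does not depend on her report. It determines the price $A$ that she meets, her reserve $t=2Aw$, and
\[
\kappa=\max_{k\ne i}\sigma_k\qquad(\kappa=0\text{ if }n=1).
\]
By (P1), a holder who arrives at time $w$ or later is the last holder if and only if she sets a price of at least $\kappa$. Define
\[
b_0=\max\{2t,r\},\qquad y_0=y_t(x),\qquad H=u(x,y_0)\,\frac{r(y_0)}{b_0}\,S\Big(\frac{\kappa w}{b_0}\Big).
\]
If $r>Aw$, then a truthful agent $i$ takes over, and $H$ is the part of her expected gain, given $\mathcal H$, that comes from the event that she is the last holder. If $r\le Aw$, then $t\ge2r$, and $H=0$ by \eqref{eq:gain} and \eqref{eq:prop}.

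\begin{lemma}\label{lem:best}
Let agent $i$ make any report. Let $B$ be the event that some agent takes over at time $w$ or later, and let $Y$ be the output. Then $\E[u(x,Y)\one_B\mid\mathcal H]\le H$.
\end{lemma}

\begin{proof}
Consider an agent, possibly $i$, who is about to take over at a time $w'\ge w$. Let $t'\ge t$, $b'$ and $y'$ be her values in Step~1. Given the history so far, the event that she is the last holder contributes
\[
\Phi=u(x,y')\,\frac{r(y')}{b'}\,S\Big(\frac{\kappa w'}{b'}\Big)\le u(x,y')\,\frac{r(y')}{b'}\,S\Big(\frac{\kappa w}{b'}\Big)
\]
to the expected gain of agent $i$.

\textbf{Case 1} $b'\ge b_0$. The function $S(\kappa w/b)/b$ is nonincreasing in $b$, because $zS(z)$ is nondecreasing. Together with \eqref{eq:best}, this gives $\Phi\le H$. Note that $b'\ge r$ in this case.

\textbf{Case 2} $b'<b_0$. Since $b'\ge2t'\ge2t$, we have $b_0=r>2t$. So $y_0=x$ and $H=r\,S(\kappa w/r)$. From $u(x,y')\le r(y')\le b'<r$ we obtain $\Phi\le b'\,S(\kappa w/r)=(b'/r)H$.

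In both cases, by \eqref{eq:S},
\begin{equation}\label{eq:phi}
\Phi\le\min\{1,b'/r\}\,H\le S(r/b')\,H .
\end{equation}

We now prove the following by backward induction over the arrivals at times $w'\ge w$. Given any history before $w'$, the event that the last holder arrives at $w'$ or later contributes at most $H$ to the expected gain. If the agent at $w'$ passes, this is the induction hypothesis, or is trivial if she is the last to arrive. Suppose that she takes over. With probability $S(r/b')$ her multiplier is at least $r/b'$. Her price is then at least $r/w'$, so every later reserve is at least $2r$ and every later proposal is worthless at $x$. The contribution is therefore at most $\Phi+(1-S(r/b'))H$, which is at most $H$ by \eqref{eq:phi}. Taking $w'=w$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sp}
In every proper metric space, Mechanism~\ref{mec:main} is strategy-proof for every $p\ge1$ and every $p$-regular $\Psi$.
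\end{theorem}

\begin{proof}
Fix a misreport of agent $i$, and let $s$ be its height. Let $G$ and $G'$ be her expected gains given $\mathcal H$ under the true report and the misreport, and put $D=G-G'$. We must show that $\E D\ge0$. By the remarks before Lemma~\ref{lem:best}, $G\ge H$.

The \emph{reference run} is the run without agent $i$, in which the others have the same times, multipliers and coins. It is independent of $w$, and before time $w$ it agrees with the run under either report. Let $A^*$ be its final price, so that
\[
A\le A^*,\qquad\kappa\le A^* .
\]
If $A^*>0$, let $j$ be its last holder, and put $r_j=r(x_j)$ and $\omega=r/A^*$. Let $\mathcal E$ be the event that $A^*>0$ and $w_j<\omega$. On $\mathcal E$,
\begin{equation}\label{eq:low}
A^*\ge\Gamma\sigma_j,\qquad r(x_k)\le r_j<r/\Gamma\quad\text{for all }k\ne i\text{ with }w_k\le w_j .
\end{equation}
Indeed, $j$ set the price $A^*$, which gives the first inequality and $r_j=\sigma_jw_j<A^*\omega/\Gamma=r/\Gamma$. Since $j$ took over, (P1) shows that every earlier agent $k\ne i$ has a smaller score, and hence a smaller height.

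\medskip\noindent\textbf{The profit from the lie.} We claim that $D\ge0$ unless $\mathcal E$ holds and $s\le A^*w<r$, and that $D\ge-2r_j$ in that event.

\textbf{Case 1} $A<\kappa$. An agent of score $\kappa$ is still to arrive, so there is a takeover at time $w$ or later under any report. Lemma~\ref{lem:best} gives $G'\le H\le G$.

\textbf{Case 2} $A\ge\kappa$. Nobody takes over after time $w$, and $A=A^*$. If $i$ passes, she gains $v=u(x,Y)$, where $Y$ is the location at her arrival. If she takes over, her expected gain is at most $H$ by Lemma~\ref{lem:best}.

\textbf{Case 2.1} $r\le Aw$. Then $G=v$ and $H=0$, so $G'\le G$.

\textbf{Case 2.2} $r>Aw$ and $s>Aw$. She takes over under the misreport, so $G'\le H\le G$.

\textbf{Case 2.3} $s\le Aw<r$. Then $G'=v$, so $D\ge-v$. If $A=0$, then $Y=o$ and $v=0$. Otherwise $j$ is the current holder and $w_j<w<\omega$, so $\mathcal E$ holds. Moreover $v\le r(Y)\le2r_j$ by \eqref{eq:gain} and \eqref{eq:prop}.

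This proves the claim, and it settles every misreport with $s\ge r$. From now on let $s=(1-\delta)r$ with $0<\delta\le1$.

\medskip\noindent\textbf{The loss from the lie.} We claim that
\begin{equation}\label{eq:loss}
D\ge\frac{\delta\,\Gamma r_j}{48}\qquad\text{whenever $\mathcal E$ holds and $w\le\omega/8$.}
\end{equation}
In this event $Aw\le r/8$ and $\kappa w\le r/8$. Hence $2t\le r/2$, $y_0=x$, $b_0=r$ and $H=r$. No gain exceeds $r$, so $G=r$. It remains to bound $G'$.

\textbf{Case 3} Agent $i$ takes over under the misreport, and $s\ge r/\Gamma$. Her price is at least $\Gamma s/w\ge r/w\ge\kappa$, so she is the last holder. By \eqref{eq:gain} and \eqref{eq:prop}, $G'\le\max\{2t,s\}\le\max\{r/2,s\}$. Thus $D\ge\delta r/2\ge\delta\Gamma r_j/2$.

\textbf{Case 4} Agent $i$ passes under the misreport, or $s<r/\Gamma$. By \eqref{eq:low}, under the misreport each holder among $i$ and the agents up to $j$ has reported a height below $r/\Gamma$. If one of them is the last holder, agent $i$ gains at most $2r/\Gamma\le r/2$.

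\textbf{Case 4.1} $w>w_j$. Then $A=A^*\ge\kappa$, so the last holder is $j$ or $i$. Thus $D\ge r/2\ge\Gamma r_j/2$.

\textbf{Case 4.2} $w<w_j$. Since $j$ takes over in the reference run, $A<\sigma_j$. Under the misreport, some agent therefore takes over during $[w,w_j]$, and the first to do so is determined by $\mathcal H$.

Recall that $G'$ is a function of $\mathcal H$. It averages over the multipliers and coins from time $w$ on, and we may compute it with fresh copies of them. In this computation the agent $j$ and the number $A^*$ are fixed. Apply Lemma~\ref{lem:tail} with $\theta=A^*$, as \eqref{eq:low} allows. With probability at least $\Gamma\sigma_j/(24A^*)$, the price just after $j$ is processed is at least $A^*\ge\kappa$. The last holder then arrives no later than $j$, and agent $i$ gains at most $r/2$. Hence
\[
D\ge\frac r2\cdot\frac{\Gamma\sigma_j}{24A^*}=\frac{\Gamma\sigma_j\,\omega}{48}\ge\frac{\Gamma\sigma_jw_j}{48}=\frac{\Gamma r_j}{48}.
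\]
This proves \eqref{eq:loss}.

\medskip\noindent\textbf{Comparison.} Outside $\mathcal E$ we have $D\ge0$. On $\mathcal E$, the two claims give
\[
D\ \ge\ \frac{\delta\,\Gamma r_j}{48}\,\one[w\le\omega/8]\ -\ 2r_j\,\one[(1-\delta)\omega\le w<\omega].
\]
Condition on the reference run, which determines $\mathcal E$, $r_j$ and $\omega$, and average over $w\sim\Psi$. By $p$-regularity,
\[
\Psi(\omega/8)\ge8^{-p}\,\Psi(\omega),\qquad
\Psi(\omega)-\Psi((1-\delta)\omega)\le\big(1-(1-\delta)^p\big)\Psi(\omega)\le p\,\delta\,\Psi(\omega).
\]
So on $\mathcal E$ the conditional expectation of $D$ is at least
\[
\delta\,r_j\,\Psi(\omega)\Big(\frac{\Gamma}{48\cdot8^p}-2p\Big)=0 .
\]
Therefore $\E D\ge0$.
\end{proof}

\subsection{$L_p$ Cost}

We first bound the ratio for an arbitrary objective in terms of two properties of the arrival times.

\begin{lemma}\label{lem:ratio}
Let $\|\cdot\|$ be a monotone symmetric norm. Suppose that
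\[
\E\max_{i\in N}\frac{z_i}{w_i}\le\alpha_1\|z\|\quad\text{for all }z\in\mathbb R^n_{\ge0},
\qquad
\varphi(m)\,\E\min_{i\le m}w_i\le\alpha_2\quad\text{for }1\le m\le n .
\]
Then Mechanism~\ref{mec:main} is a $(6+256\,\Gamma^2\alpha_1\alpha_2)$-approximation.
\end{lemma}

\begin{proof}
Fix $\x$ and $y^*$. Put $c_i=cost(x_i,y^*)$, $C^*=C(\x,y^*)$ and $R=r(y^*)$, and let
\[
T=\{i\in N: d(x_i,y^*)<R/3\},\qquad m=|T| .
\]
For $i\notin T$ we have $r(x_i)\le d(x_i,y^*)+R\le4d(x_i,y^*)$, and hence $r(x_i)\le4c_i$. So the heights of the agents outside $T$ form a vector of norm at most $4C^*$, and so do their costs in any outcome. If $T$ is empty, we are done.

For $i\in T$ we have $2R/3<r(x_i)<4R/3$ and $c_i=d(x_i,y^*)$. Let $a$ be the first agent of $T$ to arrive, and let $W=w_a$. Let $\lambda$ be the largest score outside $T$, with $\lambda=0$ if $T=N$. Then $a$ is uniform on $T$, the variables $W$ and $\lambda$ are independent, and
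\begin{equation}\label{eq:mom}
\E\lambda\le4\alpha_1C^*,\qquad\varphi(m)\,\E W\le\alpha_2 .
\end{equation}

Call the run \emph{good} if $\lambda W\le R$ and the price at the arrival of $a$ is at most $R/(6W)$. In a good run, $a$ takes over with $2t\le2R/3<r(x_a)$, so she sets $Y=x_a$ with probability $1$. Her price is at least $\Gamma r(x_a)/W>4R/(3W)$, which exceeds every score. Hence the output is $x_a$.

Condition on the arrival times. The holders before $a$ lie outside $T$. By (P2), their levels are at most $4\lambda$ and at least double each time, so they sum to at most $8\lambda$. By \eqref{eq:S}, a holder of level $\beta$ sets a price above $R/(6W)$ with conditional probability at most $6\Gamma^2\beta W/R$. If $\lambda W\le R$, a union bound gives
\[
\Pr[\text{the run is not good}\mid w_1,\dots,w_n]\le48\,\Gamma^2\lambda W/R .
\]
If $\lambda W>R$, the same bound holds because its right side exceeds $1$.

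In a good run, an agent $i\in T$ has cost at most $c_i+c_a$. In any run her cost is below $4R/3$. Therefore
\[
\E\,C(\x,Y)\le4C^*+\big(C^*+\varphi(m)\,\E c_a\big)+\frac{4R}{3}\,\varphi(m)\cdot\frac{48\,\Gamma^2\,\E\lambda\,\E W}{R}.
\]
By \eqref{eq:avg}, $\varphi(m)\,\E c_a\le C^*$. By \eqref{eq:mom}, the last term is at most $256\,\Gamma^2\alpha_1\alpha_2C^*$.
\end{proof}

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$. In every proper metric space and for every $n$, Mechanism~\ref{mec:main} with $\Psi(z)=\min\{1,z^p\}$ is strategy-proof and approximates the $L_p$ cost within
\[
6+256\,\Gamma^2\,\frac{p}{p-1}=O\Big(\frac{p^3\,64^p}{p-1}\Big).
\]
\end{theorem}

\begin{proof}
Strategy-proofness is Theorem~\ref{thm:sp}. For $h>0$, a union bound gives $\Pr[\max_iz_i/w_i>h]\le\|z\|_p^p/h^p$. For $z\ne0$ it follows that
\begin{equation}\label{eq:maxlp}
\E\max_i\frac{z_i}{w_i}\le\|z\|_p+\int_{\|z\|_p}^{\infty}\frac{\|z\|_p^p}{h^p}\,dh=\frac{p}{p-1}\,\|z\|_p .
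\end{equation}
The variables $w_i^p$ are uniform on $(0,1)$. So Jensen's inequality gives $\E\min_{i\le m}w_i\le(m+1)^{-1/p}$, while $\varphi(m)=m^{1/p}$. Apply Lemma~\ref{lem:ratio} with $\alpha_1=p/(p-1)$ and $\alpha_2=1$.
\end{proof}

\subsection{Maximum Cost and Other Norms}

The maximum cost is within a factor $n^{1/p}$ of the $L_p$ cost. So Theorem~\ref{thm:lp}, with $p$ of order $\sqrt{\log n}$, already gives a subpolynomial ratio for it. A different arrival distribution extends this to every monotone symmetric norm, for example the sum of the $k$ largest costs.

\begin{theorem}\label{thm:max}
In every proper metric space and for every monotone symmetric norm on $\mathbb R^n$, there are parameters for which Mechanism~\ref{mec:main} is a strategy-proof $O\big(2^{5\sqrt{\log n}}\big)$-approximation. In particular, this holds for the maximum cost.
\end{theorem}

\begin{proof}
Let $p=2+\sqrt{(\log n)/6}$. Take independent variables $\xi_i,\eta_i$, uniform on $(0,1)$, and put
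\[
K_i=\min\{n,\lfloor1/\eta_i\rfloor\},\qquad w_i=\frac{\xi_i^{1/p}}{\varphi(K_i)} .
\]
The distribution function $\Psi(z)=\E\min\{1,(\varphi(K_1)z)^p\}$ is a finite mixture of $p$-regular ones, so it is $p$-regular. Theorem~\ref{thm:sp} gives strategy-proofness. It remains to find $\alpha_1$ and $\alpha_2$.

Let $z\ge0$ and $1\le k\le n$, and let $\mu_k$ be the average of the $k$ largest entries of $z$. Every other entry is at most $\mu_k$, and $\Pr[K_i\ge k]=1/k$. Hence
\[
\E\max_i\big(z_i\one[K_i\ge k]\big)\le\mu_k+\frac1k\cdot k\mu_k=2\mu_k\le\frac{2\|z\|}{\varphi(k)},
\]
where the last step is \eqref{eq:avg}. If $k\le K_i<2k$, then $\varphi(K_i)\le2\varphi(k)$. Summing over the powers of two $k\le n$ gives
\[
\E\max_i\varphi(K_i)z_i\le4(1+\log n)\|z\| .
\]
By \eqref{eq:maxlp} and $p\ge2$, we have $\E\max_i\xi_i^{-1/p}\le2n^{1/p}$. The two maxima are independent, so we may take $\alpha_1=8n^{1/p}(1+\log n)$.

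Now let $K=\max_{i\le m}K_i$ and $\eta=\min_{i\le m}\eta_i$. Either $K=n$ or $K\ge1/(2\eta)$. Therefore
\[
\varphi(m)\min_{i\le m}w_i\le\frac{\varphi(m)}{\varphi(K)}\le\max\Big\{1,\frac mK\Big\}\le1+2m\eta .
\]
Since $\E\eta=1/(m+1)$, we may take $\alpha_2=3$.

By Lemma~\ref{lem:ratio}, the ratio is $O\big(p^2\,64^p\,n^{1/p}(1+\log n)\big)$. Each of $64^p$ and $n^{1/p}$ is $O\big(2^{\sqrt{6\log n}}\big)$. The bound follows because $2\sqrt6<5$.
\end{proof}

\section{Two Facilities}

In the two-facility game nothing is prelocated. A mechanism chooses two points of $X$, and an agent's cost is her distance to the closer one. Strategy-proofness again refers to expected cost, and the ratio is taken against the best pair of points. The results above carry over with the loss of a factor of $2$.

\begin{mechanism}\label{mec:two}
Choose an agent $a$ uniformly at random and build the first facility at $x_a$. Locate the second facility by Mechanism~\ref{mec:main} with $F=\{x_a\}$.
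\end{mechanism}

\begin{theorem}\label{thm:two}
In every proper metric space, Mechanism~\ref{mec:two} is strategy-proof. With the parameters of Theorem~\ref{thm:lp}, it is an $O\big(p^3\,64^p/(p-1)\big)$-approximation for the $L_p$ cost, where $1<p<\infty$. With the parameters of Theorem~\ref{thm:max}, it is an $O\big(2^{5\sqrt{\log n}}\big)$-approximation for the maximum cost, or for any given monotone symmetric norm.
\end{theorem}

\begin{proof}
\textbf{Strategy-proofness.} Condition on $a$. Agent $a$ has cost zero when she is truthful. No other agent can affect $F$, so Theorem~\ref{thm:sp} applies to each of them.

\textbf{Approximation Ratio.} Fix any pair of points, and let $c$ be its vector of costs. Replace the point that serves $a$ by $x_a$. Every cost rises by at most $c_a$. So the instance with $F=\{x_a\}$ has a solution of value at most $\|c\|+\varphi(n)c_a$. By \eqref{eq:avg}, the average of this value over $a$ is at most $2\|c\|$. Now apply Theorem~\ref{thm:lp} or Theorem~\ref{thm:max} for each $a$.
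\end{proof}

\section{Star}

This section shows that the bounds above require building away from the reports. Let $X$ be the star formed by $n$ half-lines with a common endpoint $0$, with the path metric. It is a proper space. The \emph{depth} of a point is its distance from $0$.

\begin{theorem}\label{thm:star}
Let $n\ge4$, and fix a monotone symmetric norm. Consider a randomized strategy-proof mechanism on the star of one of the following kinds.
\begin{itemize}
\item[(a)] It adds one facility to $F=\{0\}$, always within the subtree spanned by $0$ and the reports.
\item[(b)] It locates two facilities, always at reported locations.
\end{itemize}
Then its approximation ratio is at least $n/(4\varphi(n))$. This is $n^{1-1/p}/4$ for the $L_p$ cost and $n/4$ for the maximum cost.
\end{theorem}

\begin{proof}
Start with agent $i$ at depth $1$ on the $i$-th half-line, for each $i$. We move one agent outward and keep the others fixed.

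\textbf{Case (a).} At the initial profile, the gains from any facility sum to at most $1$. So some agent has expected gain at most $1/n$. Let $V(\ell)$ be her expected gain when she is at depth $\ell\ge1$ and is truthful.

Let $\ell\le\ell'<2\ell$. A facility on another half-line gives her no gain. A facility at depth $z\le\ell'$ on her own half-line gives gain $z$ at depth $\ell'$, and gain $\min\{z,2\ell-z\}\ge z(2\ell-\ell')/\ell'$ at depth $\ell$. Since she must not profit from reporting $\ell'$ when she is at $\ell$,
\begin{equation}\label{eq:growth}
V(\ell)\ge\frac{2\ell-\ell'}{\ell'}\,V(\ell').
\end{equation}
Given $\ell_0\le\ell$, apply \eqref{eq:growth} in $k$ steps of ratio $\rho=(\ell/\ell_0)^{1/k}<2$. This gives $V(\ell)\le\big(\rho/(2-\rho)\big)^kV(\ell_0)$. Letting $k\to\infty$, we obtain $V(\ell)\le(\ell/\ell_0)^2V(\ell_0)$. With $\ell_0=1$, this is $V(\ell)\le\ell^2/n$.

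\textbf{Case (b).} At the initial profile, some agent receives a facility with probability at most $2/n$. Let $q(\ell)$ be this probability when she reports depth $\ell-1$, where $\ell\ge2$. That point is at distance $\ell$ from every other agent. Put $V(\ell)=\ell\,q(\ell)$, so that her truthful expected cost is $\ell-V(\ell)$.

If she instead reports depth $\ell'-1$, with $\ell\le\ell'<2\ell$, her expected cost is at most $\ell-q(\ell')(2\ell-\ell')$. So \eqref{eq:growth} holds again. Since $V(2)\le4/n$, taking $\ell_0=2$ gives $V(\ell)\le\ell^2/n$.

In both cases take $\ell=n/2$. Her expected cost is $\ell-V(\ell)\ge n/4$, so the expected value of the objective is at least $n/4$. Facilities at $0$ and at her location give a value of at most $\varphi(n)$.
\end{proof}

At the profiles used in Case (a), a facility beyond an agent is Pareto dominated by a facility at her location. The bound therefore holds for every strategy-proof mechanism for $F=\{0\}$ whose outcomes are all Pareto efficient.

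\section{Conclusions and Open Problems}

We showed that one facility can be added truthfully, in expectation, to a finite set of prelocated facilities in any proper metric space. The ratio is independent of $n$ for each $L_p$ cost with $1<p<\infty$, and it is $2^{O(\sqrt{\log n})}$ for the maximum cost and every other monotone symmetric norm. The same holds for the two-facility game. Without overshooting, the ratios for these $L_p$ costs and for the maximum cost are polynomial in $n$, already on a star.

The main question left open is whether the maximum cost admits a ratio that is independent of both $n$ and the space. Our proof needs $\Gamma$ to be exponential in $p$, and a ratio polynomial in $p$ would give a polylogarithmic bound for the maximum cost. The factor $1/(p-1)$ in Theorem~\ref{thm:lp} may be avoidable, since two facilities admit a constant ratio at $p=1$ \cite{LSWZ}. Our results also do not cover the addition of several facilities. There an agent may be served by a facility that a later agent places far away, and the proof of Lemma~\ref{lem:best} no longer applies.

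\end{document}
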